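\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hF}{\hat F}
\newcommand{\hw}{\hat w}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}

\title{The Empirical Risk Is Not Enough for\\ Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
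We show that a convex problem can be easy to learn from a sample and impossible to learn from the empirical risk of that sample. We construct a bounded convex domain in a normed space on which convex Lipschitz losses are learnable at the rate $O(1/\sqrt n)$, yet every learner that receives only the empirical risk function has constant excess risk, for every $n$. The learner may know this function exactly, randomize, and use unlimited computation. The bound therefore covers every regularizer, every Gibbs posterior, and every full-batch gradient method with any number of steps. The hard losses are convex quadratics. We also characterize the domains on which some regularizer learns: they are exactly those on which online learning is possible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In stochastic convex optimization, a learner approximately solves
\begin{equation}\label{e:obj}
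\min_{w\in\W}\; F(w):=\E_{f\sim P}[f(w)]
\end{equation}
from independent draws $f_1,\dots,f_n$ of an unknown distribution $P$ over convex $1$-Lipschitz functions. The domain $\W$ is a bounded convex subset of a normed space, and the quality of an output $w$ is its excess risk $F(w)-\inf_\W F$. Many standard methods use the sample only through the empirical risk
\[
\hF(w)=\frac1n\sum_{i=1}^n f_i(w).
\]
We call a learner \emph{full-batch} if its output distribution is determined by $n$ and the function $\hF$. Examples are empirical risk minimization (ERM), regularized ERM, Gibbs sampling, and gradient, Newton or proximal iterations on $\hF$.

The simplest of these methods can fail. \citet{SSSS10} showed that ERM does not learn on the unit ball of a Hilbert space. \citet{Feldman16} and \citet{CLY23} determined its dependence on the dimension, and \citet{BL26} showed that even a unique empirical minimizer can overfit in dimension linear in $n$. Full-batch first-order methods need $\Omega(1/\varepsilon^4)$ iterations to reach excess risk $\varepsilon$ with dimension-free sample size \citep{ACKL21}. In all of these examples, however, $\hF$ contains enough information: adding a suitable regularizer makes its minimizer stable and restores the optimal rate. \citet{SSK21} construct a problem that defeats any given regularizer, but their losses are convex only on average.

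Regularization also extends well beyond Hilbert space. In online learning it is essentially universal: mirror descent with a suitable uniformly convex regularizer is nearly optimal in general geometries \citep{ST10,SST11}. The corresponding statistical theory has a gap, described by \citet{Sridharan12}. Its upper bounds depend on martingale type, its lower bounds depend on Rademacher type, and these can differ.

This leaves a basic question open. \emph{If convex Lipschitz losses are learnable on a domain, can they be learned with some regularizer, or at least by some rule applied to the empirical risk?} We answer both parts negatively. Table~\ref{table:summary} summarizes the results.

\subsection*{Our contributions}
\begin{itemize}
\item We characterize the power of regularization. Some sequence of regularizers learns on $\W$ if and only if online convex optimization on $\W$ has sublinear regret (Theorem~\ref{thm:equiv}). The lower bound allows nonconvex and discontinuous regularizers and holds for every sufficiently accurate minimizer.
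\item Our main result is a single domain that is learnable at the rate $O(1/\sqrt n)$, on which \emph{every} full-batch learner has expected excess risk at least $1/50$ for every $n$ (Theorem~\ref{thm:main}). The obstruction is a loss of information. Two distributions that admit no common good solution produce empirical risks with almost the same law. To our knowledge, no earlier lower bound for convex Lipschitz losses on a learnable domain applies to all full-batch learners.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Domain & Best regularizer & Best full-batch learner & Best learner\\
\hline\hline
Hilbert ball & $O(n^{-1/2})$ & $O(n^{-1/2})$ & $O(n^{-1/2})$\\
Any online learnable domain & $o(1)$ & $o(1)$ & $o(1)$\\
\hline
Ball of Corollary~\ref{cor:james} & $\Omega(1)$ & open & $O(n^{-1/2})$\\
Domain of Theorem~\ref{thm:main} & $\Omega(1)$ & $\Omega(1)$ & $O(n^{-1/2})$\\
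\hline
\end{tabular}
\caption{Worst-case expected excess risk for convex $1$-Lipschitz losses. The lower bounds in the last two rows are proved in this paper.}
\label{table:summary}
\end{table}

\paragraph{Notations}
The domain $\W$ has diameter at most $1$, and $\cL$ is the set of convex $1$-Lipschitz functions on it. Distributions on $\cL$ are finitely supported. The upper bounds do not depend on the support size and extend to general distributions whenever the rule is measurable. A \emph{$\zeta$-minimizer} of a function is a point whose value is within $\zeta$ of the infimum. A \emph{regularizer} is any $\Psi:\W\to\mathbb R\cup\{+\infty\}$ that is bounded below and finite somewhere. Fix a set $X$ of linear functionals with $\norm w=\sup_{x\in X}\ip xw$. For independent uniform signs $\sigma_i$, let
\[
\Rad_N=\sup_{x_1,\dots,x_N\in X}\ \frac1N\,\E\sup_{w\in\W}\sum_{i=1}^N\sigma_i\ip{x_i}{w}.
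\]
Both lower bounds use losses $f_z$ indexed by a uniform element $z$ of $Z=\{1,\dots,32n^2\}$. Let $\cS$ be the family of $n$-element subsets of $Z$, let $D=|\cS|\ge32$, and put $\omega(S,S')=|S\cap S'|/n$. We use three elementary facts. The $n$ sampled indices are distinct with probability at least $63/64$. A uniform index lies outside a given $S\in\cS$ with probability at least $31/32$. Finally, $\omega(S,S')\le1-1/n$ for $S\ne S'$.

\section{Subsample averaging for stochastic convex optimization}
\label{sec:bagging}

To show that our domains are learnable, we need a method that uses the individual losses. Fix a map $A$ that takes a finite sequence of losses and returns a $1$-minimizer of their sum. Average it over all subsamples:
\begin{equation}\label{e:bag}
\hw=2^{-n}\sum_{I\subseteq[n]}A\big((f_i)_{i\in I}\big).
\end{equation}
This is a form of bagging \citep{Breiman96}. \citet{SBW24} showed that bagging stabilizes arbitrary vector-valued algorithms, and \citet{Montasser26} used a leave-one-out analysis of bagged minimizers for adversarially robust classification. The following tool comes from an argument of the same kind. Its proof, like all others, is in the appendix.

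\begin{prop}\label{prop:bag}
For every distribution on $\cL$, the rule \eqref{e:bag} satisfies
\[
\E F(\hw)-\inf_\W F\le 2\Rad_{n+1}+\frac{2}{n+1}.
\]
\end{prop}

The next two sections ask whether access to subsamples can be dispensed with.

\section{Regularized empirical risk minimization}
\label{sec:reg}

Call a sequence $w_1,\dots,w_N\in\W$ \emph{$\theta$-separated} if
\[
\dist\big(\conv\{w_1,\dots,w_k\},\,\conv\{w_{k+1},\dots,w_N\}\big)\ge\theta
\qquad\text{for all }1\le k<N.
\]
Such sequences appear in James's characterizations of reflexivity and superreflexivity \citep{James64,James72}. We show that they also decide whether regularization works.

\subsection{A lower bound for every regularizer}

A regularizer cannot have strong preferences at every scale of a very long separated sequence. At some scale, many distant points are almost tied. A small linear term then lets the sample select one of them. We penalize the selected point on fresh data with a maximum of hinge functions, a device due to \citet{Feldman16}.

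\begin{thm}[Failure of regularization]\label{thm:reg}
Suppose that $\W$ contains $\theta$-separated sequences of every length, where $\theta>0$. For every $n$ and every regularizer $\Psi$, there are a distribution on $\cL$ and a number $\zeta>0$ with the following property. With probability at least $63/64$, every $\zeta$-minimizer of $\hF+\Psi$ has excess risk at least $\theta^2/105$.
\end{thm}

\subsection{Equivalence with online learning}

We say that \emph{regularization learns on $\W$} if there are regularizers $\Psi_n$ and tolerances $\zeta_n>0$ such that every deterministic rule returning a $\zeta_n$-minimizer of $\hF+\Psi_n$ has expected excess risk tending to zero, uniformly in $P$. We say that $\W$ is \emph{online learnable} if the minimax expected regret against $T$ losses from $\cL$ is $o(T)$.

\begin{thm}[Characterization of regularization]\label{thm:equiv}
The following are equivalent.
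\begin{enumerate}
\item[(a)] Regularization learns on $\W$.
\item[(b)] $\W$ is online learnable.
\item[(c)] For every $\theta>0$, the $\theta$-separated sequences in $\W$ have bounded length.
\end{enumerate}
\end{thm}

The equivalence of (b) and (c), and the sufficiency of (c), follow from known techniques. The new implication is (a)$\Rightarrow$(c).

\begin{cor}\label{cor:james}
There is a ball in a Banach space on which $\cL$ is learnable at the rate $O(1/\sqrt n)$, but on which regularization does not learn.
\end{cor}

The distribution in Theorem~\ref{thm:reg} is tailored to $\Psi$. A different full-batch learner could inspect $\hF$, recognize the trap, and avoid it. To exclude all such learners, we must hide the solution from $\hF$ itself.

\section{A domain that defeats every full-batch learner}
\label{sec:main}

\begin{thm}[Failure of full-batch learning]\label{thm:main}
There are a convex set $\W$ of diameter at most $1$ in a normed space and an absolute constant $C$ such that the following hold for every $n\ge1$.
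\begin{enumerate}
\item[(a)] The rule \eqref{e:bag} has expected excess risk at most $C/\sqrt n$ for every distribution on $\cL$.
\item[(b)] For every randomized full-batch learner, there is a distribution on at most $32n^2$ convex $1$-Lipschitz quadratics under which the learner has excess risk at least $1/20$ with probability at least $2/5$.
\end{enumerate}
\end{thm}

The points of $\W$ will be probability vectors on the vertices of a graph of large girth. Each hard distribution has a center $c$, and a good solution must be balanced around $c$. The sample selects an edge $\{c,c'\}$. We arrange that the law of the empirical risk is almost unchanged when $c$ and $c'$ are exchanged, although no point is balanced around both.

\subsection{The domain}

For each $n$, set
\begin{equation}\label{e:params}
\begin{gathered}
K=D^2,\qquad \Delta=DK,\qquad \lambda=\lceil\ln\Delta\rceil,\qquad R=80n^3\lambda^3,\qquad \rho_n=2n/R,\\
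h=4n\lambda R,\qquad H=(\lambda+1)h,\qquad \gamma=20n\lambda^2R,\qquad
\tau=\Delta^{-3R},\qquad \eta=\Delta^{-4R}.
\end{gathered}
\end{equation}
These choices give $\gamma>2(H+R)$, $\gamma>4R+1$, and $\lambda\gamma=\rho_n^{-2}\ge n$.

\citet{ES63} proved that for $\Delta,\gamma\ge3$ there is a $\Delta$-regular graph of girth at least $\gamma$ on at most $4\Delta^{\gamma-1}$ vertices. Let $G_n$ be the bipartite double cover of such a graph, with vertex set $V_n$. It is $\Delta$-regular, has girth at least $\gamma$, and satisfies
\begin{equation}\label{e:size}
|V_n|\le\Delta^\gamma\le\exp(\rho_n^{-2}).
\end{equation}
By K\H{o}nig's theorem, its edges split into $\Delta=DK$ perfect matchings. Assign $K$ matchings to each $S\in\cS$. Every edge $e$ now has a label $S(e)\in\cS$, and every vertex meets $K$ edges of each label.

Let $V$ be the disjoint union of the sets $V_n$, and let $d$ be graph distance, which is infinite between components. From now on edges are directed. The reversal of $e=(u,v)$ is $\bar e=(v,u)$, and it has the same label. The \emph{children} of $e$ are the edges leaving $v$ other than $\bar e$. The \emph{branch} of an edge $e=(u,v)$ of $G_n$ is
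\[
B_e=\{t\in V:\ d(v,t)<d(u,t)\le R\}.
\]
Let $\cB$ consist, for every $n$, of all branches of $G_n$ and all balls $\Ball(v,r)$ in $G_n$ with $r\le R$. We take $\W$ to be the finitely supported probability vectors on $V$. Writing $w(B)=\sum_{t\in B}w(t)$, define
\[
\norm w=\max\Big\{\sup_{B\in\cB}|w(B)|,\ \ \sum_{n\ge1}\rho_n\sum_{t\in V_n}|w(t)|\Big\}.
\]
Since $\rho_n\le1/2$, the diameter of $\W$ is at most $1$. The set $X$ consists of the functionals $\pm\one_B$ for $B\in\cB$, together with all $x$ such that $|x(t)|\le\rho_n$ for all $n$ and $t\in V_n$.

\begin{lem}\label{lem:rad}
There is an absolute constant $C'$ such that $\Rad_N\le C'/\sqrt N$ for all $N$.
\end{lem}

\subsection{The hard distributions}

Fix $n$. All edges below belong to $G_n$. For a vertex $c\in V_n$ and an edge $e$, define functions on $\W$ by
\begin{align*}
\psi_c(w)&=\sum_{t\in V}w(t)\,\frac{\min\{d(c,t),R\}}{R},\\
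\Phi_c(w)&=\psi_c(w)+\sum_{e\text{ leaving }c}w(B_e)^2,\\
g_e(w)&=-\frac{w(B_e)}{R}-w(B_e)^2+\sum_{e'\text{ child of }e}w(B_{e'})^2 .
\end{align*}
The function $\Phi_c$ penalizes mass that is far from $c$ or concentrated in one branch at $c$. Adding $g_e$ removes the penalty on the branch $B_e$ and passes it to the children of $e$. For $e=(c,c')$, also put
\[
\Lambda_e(w)=\psi_c(w)+w(B_e)^2 .
\]

\begin{lem}\label{lem:edge}
For every edge $e=(c,c')$ and every $w\in\W$,
\[
\Phi_c(w)+g_e(w)=\Phi_{c'}(w)+g_{\bar e}(w)
\qquad\text{and}\qquad
\Lambda_e(w)+\Lambda_{\bar e}(w)\ge\tfrac12 .
\]
\end{lem}

We would like the sample $S$ to have empirical risk $\Phi_c+g_e$ for an edge $e$ with label $S$. A first attempt adds $g_e$ to $f_z$ whenever $z\in S$. But then $g_e$ also appears, with weight $\omega(S,S')$, in the empirical risk of every other sample $S'$. These extra terms surround $c$ and reveal it. We therefore plant similar terms around $c'$. They leak into other samples in turn, which leads to a recursion.

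A \emph{cascade} of depth $k$ from $e$ is a random vector $a^{e,k}$, indexed by edges, defined by
\begin{equation}\label{e:cascade}
a^{e,1}=\one_e,\qquad
a^{e,k+1}=\one_e+\sum_{S'\ne S(e)}\omega\big(S(e),S'\big)\,a^{e(S'),k}.
\end{equation}
Here $e(S')$ is uniform among the $K$ children of $e$ with label $S'$, and all choices in the recursion are independent. We call $e$ and all edges chosen in the recursion \emph{selected}.

The recursion must stop, and its stopping depth would again reveal $c$. We mask it with noise. Let $\xi$ have one independent coordinate per edge, with
\[
\Pr(\xi_e=x)\propto\exp\big(-x^2/(2\eta^2)\big),\qquad x\in\eta n^{-H}\mathbb Z .
\]
This lattice contains $\tau$ and all entries of cascades of depth at most $H+1$. For a vector $a$ indexed by edges, write $\Gamma(a)=\sum_ea_eg_e$. Let $Q(w)=\Delta\tau\sum_ew(B_e)^2$.

We now draw a distribution $P$ at random.
\begin{enumerate}
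\item Draw the noise $\xi$ and an independent uniform center $c\in V_n$.
\item Independently for each $S\in\cS$, draw a uniform edge $e_S$ with label $S$ leaving $c$, and a cascade $a_S$ of depth $H$ from $e_S$.
\item Let $P$ be the law of $f_z$ for uniform $z\in Z$, where
\begin{equation}\label{e:loss}
f_z=\Phi_c+\Gamma\Big(\sum_{S\ni z}a_S\Big)+\Gamma(\xi)+Q .
\end{equation}
\end{enumerate}

\begin{lem}\label{lem:valid}
With probability at least $31/32$, we have $\norm\xi_\infty\le\tau$. On this event every $f_z$ is a convex $4$-Lipschitz quadratic, and for every $S\in\cS$ and $w\in\W$,
\[
F(w)-\inf_\W F\ge\tfrac{31}{32}\Lambda_{e_S}(w)-\tfrac1{32}.
\]
\end{lem}

\subsection{Hiding the center}

The last level of a cascade has tiny entries, but there are too many of them to hide if their positions are known. The $K$ choices at each step of \eqref{e:cascade} conceal these positions. Two independent cascades share very few edges, so a second-moment argument applies, as in the detection of a planted path in a tree \citep{ACHZ08}.

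\begin{lem}\label{lem:hide}
For every edge $e$, the laws of $\xi+a^{e,H}$ and $\xi+a^{e,H+1}$, with the cascades independent of $\xi$, have total variation distance at most $1/32$.
\end{lem}

When the sampled indices form the set $S$, the empirical risk contains a cascade of depth $H$ from $e_S$ and a cascade of depth $H+1$ from its reversal. By Lemma~\ref{lem:edge}, its remaining terms are symmetric in the endpoints of $e_S$. By Lemma~\ref{lem:hide}, the difference in depth is almost invisible. The learner thus cannot tell which endpoint is the center, and every output is bad for at least one endpoint. Appendix~\ref{app:final} completes this argument.

\begin{rmk}
The hard losses for sample size $n$ involve only $|V_n|\le\exp(O(n^{10}\log^6(2n)))$ coordinates. The same proof therefore gives a finite-dimensional separation for each $n$, with the same constants. Since the losses are quadratic, it also shows that their averaged coefficients can be an inadequate summary of the data.
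\end{rmk}

\section{Discussion and conclusion}

Regularization learns on exactly the online learnable domains, and these do not include all statistically learnable domains. On the domain of Theorem~\ref{thm:main}, no other processing of the empirical risk helps. This includes choosing the regularizer after seeing $\hF$, sampling from or averaging a Gibbs posterior, and running a full-batch method with any stopping rule. Subsample averaging succeeds because it uses the decomposition of $\hF$ into individual losses.

Some questions remain. We do not characterize the domains on which a full-batch learner exists. The domain in Theorem~\ref{thm:main} is not a ball of the norm that defines the Lipschitz condition, and for balls we prove only the separation in Corollary~\ref{cor:james}. Finally, suppose that the learner receives the empirical risks of $k$ disjoint minibatches of equal size. On our domain, Proposition~\ref{prop:bag} gives excess risk $O(1/\sqrt k)$. Theorem~\ref{thm:main} shows that for $k=1$ the error stays bounded away from zero however large the batch is. We do not know whether the same can happen for every fixed $k\ge2$.

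\appendix

\section{Proof of Proposition~\ref{prop:bag}}

\begin{proof}
Let $N=n+1$ and fix $f_1,\dots,f_N\in\cL$. For uniform $\sigma\in\{\pm1\}^N$, let $A_\sigma$ be the output of $A$ on the losses with $\sigma_i=1$. Put $w_i^\pm=\E[A_\sigma\mid\sigma_i=\pm1]$. Then $w_i^-$ is the rule \eqref{e:bag} applied to the sample without $f_i$, and $w_i^+-w_i^-=2\E[\sigma_iA_\sigma]$. Hence
\[
\sum_{i=1}^N\norm{w_i^+-w_i^-}
=2\sup_{x_1,\dots,x_N\in X}\E\sum_{i=1}^N\sigma_i\ip{x_i}{A_\sigma}\le2N\Rad_N .
\]
For any $u\in\W$, Jensen's inequality and the definition of $A$ give
\[
\sum_{i=1}^Nf_i(w_i^+)\le2\,\E\sum_{i:\sigma_i=1}f_i(A_\sigma)\le\sum_{i=1}^Nf_i(u)+2 .
\]
The losses are $1$-Lipschitz, so $\sum_if_i(w_i^-)\le\sum_if_i(u)+2+2N\Rad_N$. Now let the $f_i$ be i.i.d. Since $f_i$ is independent of $w_i^-$, we have $\E f_i(w_i^-)=\E F(\hw)$. Divide by $N$ and take the infimum over $u$.
\end{proof}

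\section{Analysis of regularization}

By the Hahn--Banach theorem, a $\theta$-separated sequence $w_1,\dots,w_N$ has \emph{separating functionals} $x_1,\dots,x_{N-1}$ of norm at most $1$, with $\ip{x_k}{w_j-w_i}\ge\theta$ whenever $i\le k<j$.

\subsection{Proof of Theorem~\ref{thm:reg}}

We first extract an almost biorthogonal system from a separated sequence.

\begin{lem}\label{lem:ramsey}
For all $\theta',\delta>0$ and $D\ge2$, there is an $N$ with the following property. Every $\theta'$-separated sequence $v_1,\dots,v_N$ in $\W$ has a subsequence $u_1,\dots,u_D$ for which there are affine $(2/\theta')$-Lipschitz functions $\mu_1,\dots,\mu_D$ with $|\mu_i(u_j)-\one\{i=j\}|\le\delta$.
\end{lem}

\begin{proof}
Translate so that $0\in\W$. The separating functionals $x_k$ then take values in $[-1,1]$ on $\W$. Partition $[-1,1]$ into finitely many intervals of length at most $\delta\theta'/2$. Color each pair $i<j<N$ by the ordered pair of intervals containing $\ip{x_j}{v_i}$ and $\ip{x_i}{v_j}$. For large $N$, Ramsey's theorem gives indices $k_0<\dots<k_{2D}$ whose pairs all have the same color.

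Set $y_j=x_{k_{2j}}$ for $0\le j\le D$, and $u_i=v_{k_{2i-1}}$ for $1\le i\le D$. All values $\ip{y_j}{u_i}$ with $i\le j$ lie in the first interval of that color, and all those with $i>j$ lie in the second. Moreover, $\beta=\ip{y_1}{u_2-u_1}\ge\theta'$. The functions $\mu_i=(y_{i-1}-y_i)/\beta$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Note that $\theta\le1$. Replace $\Psi$ by $(21/\theta)\Psi$. It suffices to construct $(21/\theta)$-Lipschitz losses that force excess risk at least $\min\{\theta/4,1/5\}$, because we can then multiply the losses and the regularizer by $\theta/21$. Let $\delta>0$ be small in terms of $n$ and $\theta$. The constants in $O(\delta)$ below depend only on $n$ and $\theta$. Take $N$ from Lemma~\ref{lem:ramsey} with $\theta'=\theta/2$.

\textbf{Finding near-ties.}
Take a $\theta$-separated sequence $(w_i)$ of length $N^q$, where $q>1/\delta$. For an interval $I$ of indices, let
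\[
d_I(w)=\dist\big(w,\conv\{w_i:i\in I\}\big),\qquad r(I)=\inf_\W(\Psi+d_I).
\]
Every $r(I)$ lies in $[\inf\Psi,\inf\Psi+1]$. Split the index set recursively into $N$ consecutive parts of equal size. Some interval $I$ has parts $I_1,\dots,I_N$ with $r(I_k)\le r(I)+\delta$ for all $k$. Otherwise, $r$ would increase by more than $q\delta>1$ along a descending chain.

Suppose that for some $k$, every $\delta$-minimizer of $\Psi+d_{I_k}$ has $d_{I_k}>\theta/4$. The point mass on the loss $d_{I_k}$ then proves the theorem. Otherwise, choose for each $k$ a $\delta$-minimizer $v_k$ of $\Psi+d_{I_k}$ with $d_{I_k}(v_k)\le\theta/4$. The sequence $(v_k)$ is $(\theta/2)$-separated. Since $d_I\le d_{I_k}$,
\begin{equation}\label{e:ties}
\Psi(v_k)+d_I(v_k)\le r(I)+2\delta,\qquad d_I(v_k)\le1/4 .
\end{equation}

\textbf{Defining the losses.}
Apply Lemma~\ref{lem:ramsey} to $(v_k)$, and index the resulting points $u_S$ and functions $\mu_S$ by $S\in\cS$. Let $G=4/\theta$ and $U=\conv\{u_S:S\in\cS\}$. Define
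\[
\phi_z(w)=\max_{S\not\ni z}\big(\mu_S(w)-\tfrac12\big)_+-\frac1D\sum_{S\ni z}\mu_S(w),
\qquad
f_z=d_I+3G\dist(\cdot,U)+\phi_z .
\]
These functions are convex. Each $\phi_z$ is $2G$-Lipschitz, so $f_z$ has Lipschitz constant at most $1+5G\le21/\theta$.

\textbf{Locating the minimizer.}
Suppose that the sampled indices are distinct and form the set $S$. For $z\in S$, all hinges in $\phi_z$ vanish at $u_S$. Thus \eqref{e:ties} gives
\[
(\hF+\Psi)(u_S)\le r(I)-1/D+3\delta .
\]
For any $w$, let $u=\sum_{S'}p_{S'}u_{S'}$ be a nearest point of $U$, and put $s=\norm{w-u}$. Use $\phi_z(w)\ge\phi_z(u)-2Gs$ and drop the hinges to obtain
\[
(\hF+\Psi)(w)\ge r(I)+Gs-\frac1D\sum_{S'}\omega(S,S')p_{S'}-\delta
\ge r(I)-\frac1D+Gs+\frac{1-p_S}{nD}-\delta .
\]
If $w$ is a $\delta$-minimizer, then $Gs+(1-p_S)/(nD)\le5\delta$. Consequently $\norm{w-u_S}\le s+1-p_S=O(\delta)$.

\textbf{Bounding the excess risk.}
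For $z\notin S$, the hinge indexed by $S$ is at least $1/2-\delta$ at $u_S$. Hence
\[
F(w)\ge\tfrac{31}{32}\cdot\tfrac12-\tfrac1{32}-O(\delta)=\tfrac{29}{64}-O(\delta).
\]
At $\bar u=D^{-1}\sum_{S'}u_{S'}$ all hinges vanish, and \eqref{e:ties} gives $F(\bar u)\le1/4+\delta$. The excess risk is at least $13/64-O(\delta)$, which exceeds $1/5$ for small $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

An \emph{$\varepsilon$-tree} is a complete binary tree of points of $\W$ in which each internal node is the midpoint of its children, and those children are at distance at least $\varepsilon$. We use the following known fact. \emph{If a bounded convex set contains $\varepsilon$-trees of every depth for some $\varepsilon>0$, then it contains $\theta$-separated sequences of every length for some $\theta>0$.} See \citet{James72} for balls, and \citet{CCWZ10} and \citet{Raja16} for closed convex subsets of Banach spaces. For a general $\W$, pass to its closure in the completion and approximate the resulting sequences by points of $\W$.

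\begin{proof}
Theorem~\ref{thm:reg} gives (a)$\Rightarrow$(c).

For (b)$\Rightarrow$(c), suppose that there is a $\theta$-separated sequence of length $2^T$. The adversary maintains an interval of indices. In round $t$ it takes an affine $1$-Lipschitz function $\ell_t$ that is at most $-\theta/2$ on the left half and at least $\theta/2$ on the right half. It plays $\sigma_t\ell_t$ for a uniform sign $\sigma_t$, and keeps the half on which this loss is negative. The learner's expected loss is zero, while the surviving point has total loss at most $-\theta T/2$.

Now assume (c) and fix $\varepsilon>0$. The largest depth $k(w)$ of an $\varepsilon$-tree rooted at $w$ is bounded by some $k_0$. Following an idea of \citet{GR22}, put $\Psi(w)=3^{-k(w)}$, and let $\kappa=3^{-k_0}/6$. If $\norm{u-v}\ge\varepsilon$, then $k((u+v)/2)\ge1+\min\{k(u),k(v)\}$, so
\[
\Psi\Big(\frac{u+v}2\Big)\le\frac{\max\{\Psi(u),\Psi(v)\}}3\le\frac{\Psi(u)+\Psi(v)}2-\kappa .
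\]
It follows that for bounded convex $\phi$ and $\zeta<\varepsilon\kappa$, any two $\zeta$-minimizers of $\phi+\varepsilon\Psi$ are within distance $\varepsilon$.

To prove (a), we use replace-one stability \citep{BE02,SSSS10}; \citet[Lemma~2]{WWS17} give a Euclidean version for inexact minimizers. Let $\hw$ be a $(1/n)$-minimizer of $\hF+\varepsilon\Psi$. Let $\hw^{(i)}$ be the output after $f_i$ is replaced by an independent copy. Both points are $(3/n)$-minimizers of the original objective. For $n>3/(\varepsilon\kappa)$, therefore,
\[
\E\big[F(\hw)-\hF(\hw)\big]=\frac1n\sum_{i=1}^n\E\big[f_i(\hw^{(i)})-f_i(\hw)\big]\le\varepsilon .
\]
Since $0\le\Psi\le1$, the expected excess risk is at most $2\varepsilon+1/n$. Letting $\varepsilon$ decrease slowly enough with $n$ proves (a).

To prove (b), let $J_t=T^{-1}\sum_{s\le t}f_s+\varepsilon\Psi$, and play a $T^{-2}$-minimizer $w_{t+1}$ of $J_t$ in round $t+1$. We have $\inf J_t\ge\inf J_{t-1}+f_t(w_{t+1})/T-T^{-2}$. Summing over $t$ gives
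\[
\frac1T\sum_{t=1}^Tf_t(w_{t+1})\le\inf_{w\in\W}\frac1T\sum_{t=1}^Tf_t(w)+\varepsilon+\frac1T .
\]
Both $w_t$ and $w_{t+1}$ are $(2/T)$-minimizers of $J_t$, so they are within distance $\varepsilon$ for large $T$. The average regret is then at most $2\varepsilon+1/T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:james}}

\begin{proof}
\citet{James78} constructed a nonreflexive Banach space $Y$ of type $2$. In particular, $\E\norm{\sum_{i\le N}\sigma_ix_i}=O(\sqrt N)$ uniformly over $x_i$ in its unit ball. Let $\W$ be the ball of radius $1/2$ in $Y^*$, and let $X$ be the unit ball of $Y$. Then $\Rad_N=O(1/\sqrt N)$, and Proposition~\ref{prop:bag} gives the upper bound. The space $Y^*$ is nonreflexive, and every ball of a nonreflexive Banach space contains an infinite $\theta$-separated sequence for some $\theta>0$ \citep{James64}. Now apply Theorem~\ref{thm:reg}.
\end{proof}

\section{Analysis of full-batch learners}

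A walk is \emph{non-backtracking} if each of its edges is a child of the preceding one. Since $G_n$ has girth greater than $2(H+R)$, it has the following uniqueness property:
\begin{equation}\label{e:unique}
\text{any two vertices are joined by at most one non-backtracking walk of length}\le H+R.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rad}}

\begin{proof}
Split $x_1,\dots,x_N$ according to the two kinds of functionals in $X$. We bound the contribution of each group separately. The supremum of a linear function over $\W$ is its supremum over the vertices $t\in V$.

\textbf{Balls and branches.}
We claim that the vertices cannot realize all $512$ membership patterns on nine sets from $\cB$. If they did, the nine sets would share a vertex $o$ in some $G_n$. The subgraph induced by $\Ball(o,2R)$ is a tree, since the girth exceeds $4R+1$. It contains all nine sets, together with the shortest paths that define them. In this tree, each set is either a ball or the intersection of a ball with one side of an edge.

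Among any three balls $\Ball(v_i,r_i)$ in a tree, one contains the intersection of the other two. Indeed, let $p$ be the median of the centers, put $s_i=r_i-d(v_i,p)$, and suppose that $s_1$ is largest. For any vertex $t$, the path from $t$ to at least one of $v_2,v_3$ passes through $p$. If $t$ lies in the second and third balls, then $d(t,p)\le\max\{s_2,s_3\}\le s_1$, so $t$ lies in the first.

By Sauer's lemma, nine balls therefore have at most $1+9+36=46$ membership patterns. Nine edges cut the tree into at most ten components. Vertices outside the tree belong to none of the sets. There are thus at most $461$ patterns, which proves the claim.

The class of functions $B\mapsto\one\{t\in B\}$, for $t\in V$, consequently has VC dimension at most $8$. The standard chaining bound \citep{Dudley78} states that a class of VC dimension $k$ has expected Rademacher supremum $O(\sqrt{kN})$ on any $N$ points. Absorbing the signs of $\pm\one_B$ into the $\sigma_i$, we find that this group contributes $O(\sqrt N)$.

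\textbf{Small coordinates.}
Let $Y_t=N^{-1/2}\sum_i\sigma_ix_i(t)$, where the sum is over the second group. For $s\ge2$, Hoeffding's inequality and \eqref{e:size} give
\[
\Pr\Big(\sup_{t\in V}Y_t>s\Big)\le\sum_{n\ge1}\exp\big(\rho_n^{-2}(1-s^2/2)\big)
\le\sum_{n\ge1}\exp(-ns^2/4)\le2\exp(-s/2).
\]
Integrating yields $\E\sup_tY_t\le4$. This group contributes at most $4\sqrt N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}

\begin{proof}
The quadratic part of $\Phi_c+g_e$ is the sum of $w(B_{e'})^2$ over all children $e'$ of $e$ and of $\bar e$. This is symmetric in $c$ and $c'$. For the linear part, fix a vertex $t$. The graph is bipartite, so $d(c,t)$ and $d(c',t)$ either differ by one or are both infinite. In each case,
\[
\min\{d(c,t),R\}-\one\{t\in B_e\}=\min\{d(c,t),d(c',t),R\},
\]
which is also symmetric. This proves the identity.

The sets $B_e$ and $B_{\bar e}$ are disjoint. Let $s=w(B_e)+w(B_{\bar e})\in[0,1]$. A vertex outside both sets has distance at least $R$ from both $c$ and $c'$. Hence
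\[
\Lambda_e(w)+\Lambda_{\bar e}(w)\ge2(1-s)+s^2/2\ge1/2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}

\begin{proof}
Write $\norm w_{1,n}=\sum_{t\in V_n}|w(t)|$, so that $\norm w_{1,n}\le\norm w/\rho_n$.

\textbf{Bounding the noise.}
Since $\tau$ is a lattice point and $(x+\tau)^2\ge x^2+\tau^2$ for $x\ge0$, we have $\Pr(\xi_e\ge\tau)\le\exp(-\tau^2/(2\eta^2))$. Also $\ln|V_n|\le\rho_n^{-2}\le R^2$. A union bound over the $\Delta|V_n|$ edges gives
\[
\Pr(\norm\xi_\infty>\tau)\le2\Delta\exp\big(R^2-\Delta^{2R}/2\big)\le1/32 .
\]
Assume from now on that $\norm\xi_\infty\le\tau$, and let $\nu=\Gamma(\xi)+Q$. Each edge is a child of $\Delta-1$ edges. The coefficient of $w(B_e)^2$ in $\nu$ therefore lies in $[0,2\Delta\tau]$, and the coefficient of $w(B_e)$ has absolute value at most $\tau$. In particular, $\nu$ is convex. Each vertex belongs to $B_e$ for at most $\sum_{r=1}^R\Delta^r\le2\Delta^R$ edges $e$. Thus, for $w,w'\in\W$,
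\begin{equation}\label{e:noise}
|\nu(w)-\nu(w')|\le5\Delta\tau\cdot2\Delta^R\,\norm{w-w'}_{1,n}\le\frac1R\norm{w-w'}_{1,n}.
\end{equation}

\textbf{Convexity.}
Call an edge \emph{outward of depth $k$} if it ends a non-backtracking walk of length $k\le H+1$ from $c$. By \eqref{e:unique}, this walk is unique. Fix $z$ and let $a=\sum_{S\ni z}a_S$. The vector $a$ is supported on outward edges of depth at most $H$. Its entries at depth one belong to $\{0,1\}$. Each later entry is nonnegative and at most $1-1/n$ times the entry of the preceding edge.

For an outward edge $e$ of depth one, set $b_e=1-a_e$. For a deeper outward edge with preceding edge $e^-$, set $b_e=a_{e^-}-a_e$. All $b_e$ are nonnegative, and expanding \eqref{e:loss} gives
\begin{equation}\label{e:expand}
f_z(w)=\psi_c(w)-\frac1R\sum_ea_e\,w(B_e)+\sum_eb_e\,w(B_e)^2+\nu(w),
\end{equation}
where both sums run over outward edges. So $f_z$ is a convex quadratic.

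\textbf{Lipschitz continuity.}
Suppose that $t\in B_e$ for an outward edge $e$. Follow the walk from $c$ that ends with $e$, and continue along a shortest path to $t$. The result is non-backtracking and has length at most $H+R$. By \eqref{e:unique}, all outward edges whose branches contain $t$ lie on this one walk, and no outward branch contains $c$.

Along such a walk, the $b_e$ telescope to at most $1$, and the $a_e$ sum to at most $\sum_{k\ge0}(1-1/n)^k=n$. Averaging over $t\sim w$ yields
\begin{equation}\label{e:sums}
\sum_eb_e\,w(B_e)\le1,\qquad\sum_ea_e\,w(B_e)\le n\qquad(w\in\W).
\end{equation}
The third term of \eqref{e:expand} is therefore $2$-Lipschitz:
\[
\Big|\sum_eb_e\big(w(B_e)^2-w'(B_e)^2\big)\Big|
\le\norm{w-w'}\sum_eb_e\big(w(B_e)+w'(B_e)\big)\le2\norm{w-w'}.
\]
The first term is $1$-Lipschitz, because $\psi_c(w)=R^{-1}\sum_{r=0}^{R-1}\big(1-w(\Ball(c,r))\big)$. The second term is linear, with coefficients supported on $V_n$ and of absolute value at most $n/R$. By \eqref{e:noise}, the second and fourth terms together have Lipschitz constant at most $(n+1)/(R\rho_n)\le1$. The total is at most $4$.

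\textbf{Bounding the excess risk.}
At the point mass $\delta_c$, the first three terms of \eqref{e:expand} vanish. Moreover, $b_{e_S}=1$ whenever $z\notin S$. Averaging over $z$ and using \eqref{e:noise} and \eqref{e:sums}, we obtain
\[
F(w)-F(\delta_c)\ge\psi_c(w)+\tfrac{31}{32}\,w(B_{e_S})^2-\frac{n+2}R
\ge\tfrac{31}{32}\Lambda_{e_S}(w)-\tfrac1{32}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
\textbf{Reducing to small cascades.}
Let $j=\lambda h$, so that $H=h+j$. Unroll \eqref{e:cascade} $h$ times, and condition on all edges selected so far. The cascades of depths $H$ and $H+1$ take the forms
\[
u+\sum_{e'}\alpha_{e'}a^{e',j}
\qquad\text{and}\qquad
u+\sum_{e'}\alpha_{e'}a^{e',j+1}.
\]
Here $u$ is fixed, the sum has at most $D^h$ independent terms, and
\[
0\le\alpha_{e'}\le(1-1/n)^h\le\exp(-4\lambda R)\le\eta .
\]
By \eqref{e:unique}, the sets of coordinates that different terms can occupy are disjoint. After adding $\xi$, both conditional laws are product measures over these sets and the remaining coordinates, and they agree on the remaining coordinates. Total variation is subadditive over products and convex under mixing. It therefore suffices to bound the distance for one term and multiply by $D^h$.

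\textbf{Computing the second moment.}
Fix $e'$ and write $\alpha=\alpha_{e'}$. Let $a$ be a cascade of depth $j+1$ from $e'$, and let $a^\circ$ be its truncation to depth $j$. For a lattice vector $b$, the density of $\xi+b$ with respect to $\xi$ is
\[
\ell_b(x)=\exp\Big(\frac{\ip bx-\norm b_2^2/2}{\eta^2}\Big).
\]
Since $\ell_b\ell_{b'}=\exp(\ip b{b'}/\eta^2)\,\ell_{b+b'}$, we have $\E_\xi[\ell_b\ell_{b'}]=\exp(\ip b{b'}/\eta^2)$.

The entries of $\alpha a$ are entries of a cascade of depth $H+1$, so $\alpha a$ and $\alpha a^\circ$ are lattice vectors. The two densities to be compared are $L=\E_a\ell_{\alpha a}$ and $L^\circ=\E_a\ell_{\alpha a^\circ}$. Let $\tilde a$ be an independent copy of $a$, and put $s=\alpha^2/\eta^2\le1$. An edge determines its depth, so $\ip a{\tilde a^\circ}=\ip{a^\circ}{\tilde a^\circ}$. Expanding the square gives
\[
\E_\xi(L-L^\circ)^2=\E\big[\exp(s\ip a{\tilde a})-\exp(s\ip{a^\circ}{\tilde a^\circ})\big].
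\]
Let $M$ be the number of edges selected by both cascades. All entries lie in $[0,1]$, so $\ip a{\tilde a}\le M$. The difference inside the expectation vanishes unless the cascades share an edge at depth $j+1$. In that case they also share all its ancestors, and $M\ge j+1$. Hence
\begin{equation}\label{e:second}
\E_\xi(L-L^\circ)^2\le\E\big[\exp(M)\,\one\{M\ge j+1\}\big]\le\exp(-j-1)\,\E\exp(2M).
\end{equation}

\textbf{Bounding the overlap.}
For $k\le j+1$, let $\beta_k$ be the value of $\E\exp(2M)$ for two independent cascades of depth $k$ from the same edge. For each of the $D-1$ labels, they choose the same child with probability $1/K$. Different children have no common descendants. Thus
\[
\beta_1=\exp(2),\qquad
\beta_{k+1}=\exp(2)\Big(1-\frac1K+\frac{\beta_k}K\Big)^{D-1}\le\exp\Big(2+\frac{\beta_k}{D}\Big).
\]
Since $D\ge32>\exp(3)$, induction gives $\beta_k\le\exp(3)$. By \eqref{e:second} and the Cauchy--Schwarz inequality, the total variation distance for one term is at most $\frac12\exp(1-j/2)$. Finally, $j\ge3h\ln D$, so the full distance is at most
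\[
\tfrac12D^h\exp(1-j/2)\le2D^{-h/2}\le1/32.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:final}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:bag} and Lemma~\ref{lem:rad}.

For part (b), it suffices to force excess risk $1/5$ with $4$-Lipschitz losses and then divide the losses by $4$. Fix a full-batch learner, and extend it arbitrarily to inputs that are not convex and $4$-Lipschitz. Draw $P$ as in \eqref{e:loss}, without conditioning on the size of $\xi$. Only countably many empirical risks can arise, so the learner need not satisfy any measurability condition in its input.

Condition on the event that the sampled indices are distinct and form a given set $S$. The edge $e_S$ is then uniform among all directed edges with label $S$. In particular, the two orientations of each edge are equally likely.

Condition further on $e_S=e=(c,c')$. Averaging \eqref{e:loss} over $z\in S$ gives
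\[
\hF=\Phi_c+Q+\Gamma\Big(\xi+a_S+\sum_{S'\ne S}\omega(S,S')\,a_{S'}\Big).
\]
For $S'\ne S$, the edge $e_{S'}$ is a uniform child of $\bar e$ with label $S'$. By \eqref{e:cascade}, the vector $\one_{\bar e}+\sum_{S'\ne S}\omega(S,S')a_{S'}$ is therefore a cascade of depth $H+1$ from $\bar e$. It is independent of $a_S$ and $\xi$. Thus $\hF$ has the law of
\begin{equation}\label{e:law}
(\Phi_c-g_{\bar e})+Q+\Gamma\big(\xi+a^{e,H}+a^{\bar e,H+1}\big),
\end{equation}
where the three random vectors are independent.

By Lemma~\ref{lem:edge}, $\Phi_c-g_{\bar e}=\Phi_{c'}-g_e$. The deterministic part of \eqref{e:law} is therefore unchanged when $e$ is reversed. Adding an independent vector cannot increase total variation. So by Lemma~\ref{lem:hide}, for either orientation, the argument of $\Gamma$ is within $1/32$ in total variation of $\xi+a^{e,H}+a^{\bar e,H}$. The conditional laws of $\hF$ given $e_S=e$ and given $e_S=\bar e$ are consequently within $1/16$. The same holds for the learner's output $\hw$.

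By Lemma~\ref{lem:edge}, every $w\in\W$ satisfies $\Lambda_e(w)\ge1/4$ or $\Lambda_{\bar e}(w)\ge1/4$. Hence
\[
\Pr\big(\Lambda_e(\hw)\ge\tfrac14\ \big|\ e_S=e\big)
+\Pr\big(\Lambda_{\bar e}(\hw)\ge\tfrac14\ \big|\ e_S=\bar e\big)\ge\tfrac{15}{16}.
\]
Average over the edges and over $S$, and apply Lemma~\ref{lem:valid}. With probability at least
\[
\frac{63}{64}\cdot\frac{15}{32}-\frac1{32}>\frac25,
\]
we have both $\norm\xi_\infty\le\tau$ and
\[
F(\hw)-\inf_\W F\ge\frac{31}{32}\cdot\frac14-\frac1{32}>\frac15 .
\]
This probability is an average over $P$. Some fixed $P$ with $\norm\xi_\infty\le\tau$ therefore forces excess risk at least $1/5$ with probability at least $2/5$. By Lemma~\ref{lem:valid}, it is supported on at most $32n^2$ convex $4$-Lipschitz quadratics.
\end{proof}

\end{document}
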